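# A Short Proof of the Excess Risk Bound for Synergistic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ding, Wu, Zhou and Zhou [2022], which bounds the excess risk of a task-model metric by an average of gradient norms over the training data. We prove it with the original assumptions and constants, using one inequality for the hinge loss and one bounded-difference estimate. The proof is self-contained and shows that four of the five remainder terms can be deleted. The theorem is stated for each fixed parameter. As a complement, we show that it can fail for all parameters simultaneously, and that it does hold simultaneously for differentiable models on a convex parameter space.

## 1 Introduction

Choosing a pre-trained model for a new task requires predicting how well each candidate will transfer. This problem, *model reusability evaluation* (MRE), is hard when the target dataset is small. Ding et al. [2022] address it by *synergistic learning*, which fits a scoring function in advance on a collection of tasks and models. Their guarantee (Theorem 3.1 of that paper, stated in full as its Theorem A.2) says that small gradients on the training data certify a small excess risk.

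This work concerns the proof of that guarantee. The only earlier argument we know is the original one. It treats the sampling of tasks and models separately from the sampling of datasets, and it uses six lemmas: a reduction from risk to gradients, McDiarmid's inequality, a Bernstein-type inequality, a block lemma for tetrads, symmetrization, and a chain rule for Rademacher complexity.

Two observations shorten it. First, the empirical quantity in the theorem is an average of norms, so only a bounded nonnegative scalar has to be estimated. Second, a task together with all of its datasets is one independent draw, so the two levels of sampling can be treated at once. They lead to the following results:

**A short proof.** We derive the full theorem in three steps, with a single probabilistic event (Section A.2).

**A smaller remainder.** The resulting remainder depends on neither the feature variance nor the number of datasets per task.

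**The order of quantifiers.** We give a counterexample to the simultaneous reading of the theorem, and prove that reading for star-shaped parameter spaces (Section B). The short proof does not use this part.

## 2 Problem Setup

This section recalls the setting of Ding et al. [2022] in compact notation.

### 2.1 Small-Data MRE

Tasks $\mu$ follow a distribution $\mathcal T$, and pre-trained models $h$ follow a distribution $\mathcal M$. We write $S\sim\mu$ for a dataset drawn from $\mu$. The true reusability score $v^*(\mu,h)$ is approximated by $\hat v_\theta(S,h)$, with $\theta\in\Theta$.

A *comparison* is a tuple $z=(\mu,S,h;\mu',S',h')$. For a margin $\gamma>0$, its score gap, loss and gradient norm are

$$
\begin{aligned}
\Delta_\theta(z)&=\hat v_\theta(S,h)-\hat v_\theta(S',h'),\\
r_\theta(z)&=\mathbf I[v^*(\mu,h)<v^*(\mu',h')]\,[\Delta_\theta(z)+\gamma]_+,\\
g_\theta(z)&=\mathbf I[r_\theta(z)>0]\,\|\nabla_\theta\Delta_\theta(z)\|.
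\end{aligned}
$$

Here $[x]_+=\max\{x,0\}$, and norms are Euclidean. Let $P$ be the law of a comparison whose two halves are independent, each consisting of $\mu\sim\mathcal T$, $S\sim\mu$ and an independent $h\sim\mathcal M$. Writing $Pf$ for the expectation of $f$ under $P$, the risk is $R^\gamma(\theta)=Pr_\theta$.

### 2.2 Synergistic Learning

The training sample contains $N_t$ i.i.d. tasks $\mu_i\sim\mathcal T$. Given these, $N_S$ datasets $S_{ij}\sim\mu_i$ per task are drawn independently. The sample also contains $N_m$ i.i.d. models $h_k\sim\mathcal M$, independent of everything else. The average of $f$ over all training comparisons is

$$
\hat Pf=\frac1{(N_tN_SN_m)^2}\sum_{i,i',j,j',k,k'}f(\mu_i,S_{ij},h_k;\mu_{i'},S_{i'j'},h_{k'}).
$$

Repeated indices are allowed. The quantity $\hat Pg_\theta$ is exactly the one that Ding et al. denote by $\nabla[\hat R(\bar G_\theta)]$, including their convention that a vanishing hinge has zero gradient.

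## 3 Theoretical Analysis

We first state the result informally. Section A gives the assumption, the constants and the proof.

**Theorem 3.1.** *Suppose that Assumption A.1 holds. There is a constant $\beta>0$ such that, for each $\theta\in\Theta$ and each $N_S\ge1$, with high probability,*

$$
R^\gamma(\theta)-R^\gamma(\theta^*)\le\beta\Big[\hat Pg_\theta+\tilde O\big(1/\sqrt{N_t}+1/\sqrt{N_m}\big)\Big].
$$

Three points explain the result. First, star-convexity bounds the excess loss by the gradient norm on every single comparison, so it is enough to compare $Pg_\theta$ with $\hat Pg_\theta$. Second, almost all training comparisons have law $P$, and the others can be discarded because $g_\theta\ge0$. Finally, one task takes part in at most a fraction $2/N_t$ of the comparisons, however many datasets it has. The cost of sampling a task therefore already covers the sampling of its datasets, and the original terms involving $N_S$ are unnecessary.

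## 4 Related Work

**Gradient-based risk bounds.** The theorem and its assumptions are due to Ding et al. [2022]. So is the idea of combining star-convexity with the Cauchy–Schwarz inequality here: our first step is a per-comparison form of the idea behind their Lemma A.5. They then follow Foster et al. [2018], whose tools give uniform convergence of gradient vectors. Our proof replaces that analysis, together with the separate analysis of the datasets, by one scalar estimate.

**Concentration for ranking and meta-learning.** The bounded-difference method goes back to Hoeffding [1963], Azuma [1967] and McDiarmid [1989]. Agarwal et al. [2005] apply it to the pairwise accuracy of a fixed ranking function. Regarding the data of a task as one draw is standard in meta-learning [Maurer, 2005], and Chen et al. [2020] use this view to obtain rates free of the within-task sample size. Our contribution is to observe that these devices suffice for the present theorem. Section B also uses the averaging argument of Hoeffding [1963], which Clémençon et al. [2008] apply to ranking and Ding et al. extend to tetrads.

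**Failure of uniform convergence.** Our counterexample relies on a coordinate that vanishes on the whole sample. This device appears in Shalev-Shwartz et al. [2010] and, for gradients, in Proposition 1 of Areces et al. [2026]. We adapt it to Assumption A.1.

## 5 Limitations and Future Work

We have given an elementary proof of the excess risk bound for synergistic learning. Two limitations of the statement itself remain.

**Data-dependent parameters.** As in the original statement, $\theta$ is fixed before the sample is drawn. Proposition B.1 shows that no proof can remove this restriction under Assumption A.1 alone. Proposition B.2 removes it for differentiable models on star-shaped parameter spaces.

**The star-convexity assumption.** In that same case, the proof of Proposition B.2 shows that the assumption forces every score gap to be affine in $\theta$. Guarantees for trained deep metrics therefore call for a different assumption.

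## A Theoretical Results

This section states the bound with explicit constants and then proves it.

### A.1 Full Version of Theorem 3.1

**Assumption A.1** (Ding et al. [2022]). *There are $\beta_1,\beta_2>0$, $\beta_3\ge1$ and $\theta^*\in\Theta$ such that, for all $\theta\in\Theta$ and all comparisons $z$:*

1. *$\|\theta\|\le\beta_1$.*
2. *$\|\nabla_\theta\hat v_\theta(S,h)\|\le\beta_2$ for all $S,h$.*
3. *$\Delta_{\theta^*}(z)\le\Delta_\theta(z)$ whenever $v^*(\mu,h)<v^*(\mu',h')$.*
4. *$\Delta_\theta(z)-\Delta_{\theta^*}(z)\le\beta_3\langle\nabla_\theta\Delta_\theta(z),\theta-\theta^*\rangle$.*

**Remark.** The $\beta_i$ are common constants, which is how they enter the original bound. Condition 3 makes $\theta^*$ a minimizer of the risk, and is not otherwise needed in this section.

Throughout, $\delta\in(0,1)$, $N_S\ge1$ and $N_t,N_m\ge2$. The last requirement is needed for the original remainder to be finite. Put

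$$
s=\frac1{N_t}+\frac1{N_m}\le1,\qquad L=\log\frac1\delta,\qquad n=\Big\lfloor\frac{\min\{N_t,N_m\}}2\Big\rfloor .
$$

**Theorem A.2.** *Suppose that Assumption A.1 holds, and let $\varepsilon=2\beta_2s+4\beta_2\sqrt{2sL}$. For each $\theta\in\Theta$, with probability at least $1-\delta$,*

$$
R^\gamma(\theta)-R^\gamma(\theta^*)\le2\beta_1\beta_3\big[\hat Pg_\theta+\varepsilon\big].\tag{1}
$$

*In particular, (1) holds with $\varepsilon$ replaced by the remainder of Ding et al.,*

$$
\begin{aligned}
\Delta(N_t,N_m,N_S)={}&\frac{8(4\beta_2^2+1)}{\sqrt n}+4\sqrt2\,\beta_2\Big(\frac1{\sqrt{N_t}}+\frac1{\sqrt{N_m}}\Big)\log\frac4\delta+\frac{8\beta_2\log(8/\delta)}{n}\\
&+\frac{4\beta_2\log(2(N_tN_m)^2/\delta)}{3N_S}+\sqrt{\frac{2V\log(2(N_tN_m)^2/\delta)}{N_S}},
\end{aligned}\tag{2}
$$

*where $V\ge0$ is their feature variance parameter.*

### A.2 Proof of Theorem A.2

We use a weak form of the classical bounded-difference inequality, and include its standard proof.

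**Lemma A.3.** *Let $F$ be a function of independent variables $X_1,\dots,X_M$ that changes by at most $c_\ell>0$ when only $X_\ell$ is changed. Put $\sigma^2=\sum_\ell c_\ell^2$. Then $F\le\mathbb EF+\sigma\sqrt{2L}$ with probability at least $1-\delta$.*

*Proof.* The increments $D_\ell=\mathbb E[F\mid X_1,\dots,X_\ell]-\mathbb E[F\mid X_1,\dots,X_{\ell-1}]$ sum to $F-\mathbb EF$ and have conditional mean zero. By independence, $|D_\ell|\le c_\ell$. Bounding $e^{\lambda x}$ by its chord on $[-c_\ell,c_\ell]$ gives

$$
\mathbb E[e^{\lambda D_\ell}\mid X_1,\dots,X_{\ell-1}]\le\cosh(\lambda c_\ell)\le e^{\lambda^2c_\ell^2/2}.
$$

Hence $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sigma^2/2}$. With $\lambda=\sqrt{2L}/\sigma$, Markov's inequality bounds the failure probability by $e^{L-2L}=\delta$. □

*Proof of Theorem A.2.* Fix $\theta$. By condition 2, $0\le g_\theta\le2\beta_2$.

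**Step 1: one comparison.** For every $z$,

$$
r_\theta(z)-r_{\theta^*}(z)\le2\beta_1\beta_3\,g_\theta(z).\tag{3}
$$

If $r_\theta(z)=0$, the left side is at most zero. Otherwise $r_\theta(z)=\Delta_\theta(z)+\gamma$ and $r_{\theta^*}(z)\ge\Delta_{\theta^*}(z)+\gamma$. Conditions 4 and 1 then bound the left side by

$$
\Delta_\theta(z)-\Delta_{\theta^*}(z)\le\beta_3\|\nabla_\theta\Delta_\theta(z)\|\,\|\theta-\theta^*\|\le2\beta_1\beta_3\,g_\theta(z).
$$

Integrating (3) gives $R^\gamma(\theta)-R^\gamma(\theta^*)\le2\beta_1\beta_3\,Pg_\theta$.

**Step 2: the mean.** A training comparison with $i\ne i'$ and $k\ne k'$ has law $P$. Such comparisons make up a fraction $(1-1/N_t)(1-1/N_m)\ge1-s$ of the total. The others contribute nonnegative terms, so

$$
\mathbb E\hat Pg_\theta\ge(1-s)Pg_\theta\ge Pg_\theta-2\beta_2s .
$$

**Step 3: the deviation.** The $N_t$ tuples $(\mu_i,S_{i1},\dots,S_{iN_S})$ and the $N_m$ models $h_k$ are independent. Changing one tuple affects at most a fraction $2/N_t$ of the comparisons, so it moves $\hat Pg_\theta$ by at most $4\beta_2/N_t$. Likewise, changing one model moves it by at most $4\beta_2/N_m$. Lemma A.3 applies to $-\hat Pg_\theta$ with $\sigma^2=16\beta_2^2s$. Thus, with probability at least $1-\delta$,

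$$
\mathbb E\hat Pg_\theta\le\hat Pg_\theta+4\beta_2\sqrt{2sL}.
$$

The three steps together give (1). Finally, $s\le\sqrt{2s}$ and $\frac12+\sqrt L\le\frac34+L\le\log(4/\delta)$, so

$$
\varepsilon\le4\beta_2\sqrt{2s}\,\Big(\frac12+\sqrt L\Big)\le4\sqrt2\,\beta_2\Big(\frac1{\sqrt{N_t}}+\frac1{\sqrt{N_m}}\Big)\log\frac4\delta .\tag{4}
$$

This is the second term of (2), and the other four terms are nonnegative. □

## B Uniformity over the Parameter Space

The theorem as stated is now proved. This section considers the stronger claim that a single event of probability $1-\delta$ works for every $\theta$.

### B.1 General Parameter Spaces

The stronger claim is false under Assumption A.1, even in dimension one and for any remainder that tends to zero.

**Proposition B.1.** *There is an instance of Assumption A.1, with $\Theta\subset\mathbb R$ open and $\beta_1=\beta_2=\beta_3=1$, that has the following property. For all sample sizes, almost surely some $\theta\in\Theta$ satisfies $\hat Pg_\theta=0$ and $R^\gamma(\theta)-R^\gamma(\theta^*)>1/16$.*

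*Proof.* Take a single task whose feature is identically zero, so that $V=0$. Let a model be a sequence $h=(b,u_1,u_2,\dots)$ of independent fair bits, and set $v^*(\mu,h)=b$ and $u_0=0$. Let $J_0=(-\frac14,\frac14)$, and let $J_1,J_2,\dots$ be disjoint nonempty open intervals in $(\frac12,1)$. Define

$$
\Theta=\bigcup_{q\ge0}J_q,\qquad\theta^*=0,\qquad\hat v_\theta(S,h)=-\theta\,b\,u_q\quad\text{for }\theta\in J_q .
$$

Conditions 1 and 2 are clear, and condition 4 holds with equality. The inequality $v^*(\mu,h)<v^*(\mu',h')$ means that $b=0$ and $b'=1$. In that case $\Delta_\theta(z)=\theta u'_q\ge0=\Delta_{\theta^*}(z)$, which is condition 3. It also follows that, for $q\ge1$ and $\theta\in J_q$,

$$
R^\gamma(\theta)-R^\gamma(\theta^*)=\theta\Pr(b=0,\ b'=1,\ u'_q=1)=\theta/8>1/16 .
$$

For each $q\ge1$, the probability that $u_q=0$ for all training models is $2^{-N_m}$. These events are independent, so almost surely one of them occurs. For that $q$, all training scores vanish on $J_q$, and so does $\hat Pg_\theta$. □

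On this interval the population and empirical gradients differ by $1/8$. Thus the uniform convergence of gradients asserted as an intermediate step of the original argument does not follow from Assumption A.1. Section A.2 shows that the stated theorem is nevertheless correct.

### B.2 Star-Shaped Parameter Spaces

Here we use two textbook facts [Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9]. Let $z_1,\dots,z_n$ be i.i.d. with law $P$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the $z_l$. For a uniformly bounded function class $\mathcal F$, a bounded set $A\subset\mathbb R^n$ and 1-Lipschitz maps $\psi_l:\mathbb R\to\mathbb R$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big(Pf-\frac1n\sum_lf(z_l)\Big)\le\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_l\xi_lf(z_l),\tag{5}
$$

$$
\mathbb E\sup_{x\in A}\sum_l\xi_l\psi_l(x_l)\le\mathbb E\sup_{x\in A}\sum_l\xi_lx_l.\tag{6}
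$$

The suprema in our application are measurable by continuity in $\theta$.

**Proposition B.2.** *Suppose that Assumption A.1 holds and that $\hat v_\theta$ is differentiable at every point of $\Theta$. Suppose also that $\Theta$ contains the segment from $\theta^*$ to each of its points, as it does when it is convex. Then, with probability at least $1-\delta$, inequality (1) holds for all $\theta\in\Theta$ simultaneously, with $\varepsilon$ replaced by*

$$
\varepsilon+2\beta_2/\sqrt n\le\Delta(N_t,N_m,N_S).
$$

*Proof.* First, we show that the score gaps are affine. Exchanging the two halves of $z$ negates both sides of condition 4, so that condition is an equality. Fix $\theta$ and $z$, and put $\phi(t)=\Delta_{\theta^*+t(\theta-\theta^*)}(z)-\Delta_{\theta^*}(z)$. Then $\phi(t)=\beta_3t\phi'(t)$, so $\phi(t)=\phi(1)t^{1/\beta_3}$ on $[0,1]$. Since $\phi'(0)$ is finite, either $\beta_3=1$ or $\phi\equiv0$. In both cases $\phi(1)=\phi'(0)$, that is,

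$$
\Delta_\theta(z)=\Delta_{\theta^*}(z)+\langle a(z),\theta-\theta^*\rangle,\qquad a(z)=\nabla_\theta\Delta_\theta(z)\big|_{\theta=\theta^*},\qquad\|a(z)\|\le2\beta_2 .
$$

Consequently $f_\theta(z)=r_\theta(z)-r_{\theta^*}(z)$ is, for each $z$, a 1-Lipschitz function of $\langle a(z),\theta\rangle$. By conditions 1 and 3, its values lie in $[0,B]$, where $B=4\beta_1\beta_2$.

Next, we bound the mean of $F=\sup_\theta(Pf_\theta-\hat Pf_\theta)$. Let $\hat U$ denote the average over the training comparisons with $i\ne i'$ and $k\ne k'$. As in Step 2, $\hat Pf_\theta\ge\hat Uf_\theta-Bs$.

Independently of the sample and of each other, choose three uniformly random lists: $2n$ distinct task indices, $2n$ distinct model indices, and $2n$ dataset indices with repetition allowed. Let $z_l$ be the comparison formed from positions $2l-1$ and $2l$ of these lists. Given the sample, $f_\theta(z_l)$ has mean $\hat Uf_\theta$. Given the lists, $z_1,\dots,z_n$ are i.i.d. with law $P$. Jensen's inequality, (5) and (6) yield

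$$
\begin{aligned}
\mathbb EF-Bs&\le\mathbb E\sup_\theta(Pf_\theta-\hat Uf_\theta)\le\mathbb E\sup_\theta\Big(Pf_\theta-\frac1n\sum_lf_\theta(z_l)\Big)\\
&\le\frac2n\,\mathbb E\sup_\theta\Big\langle\sum_l\xi_la(z_l),\theta\Big\rangle\le\frac{2\beta_1}n\Big(\sum_l\mathbb E\|a(z_l)\|^2\Big)^{1/2}\le\frac B{\sqrt n}.
\end{aligned}
$$

Finally, as in Step 3, Lemma A.3 applies to $F$ with $\sigma^2=4B^2s$. With probability at least $1-\delta$,

$$
F\le Bs+\frac B{\sqrt n}+2B\sqrt{2sL}=2\beta_1\Big(\varepsilon+\frac{2\beta_2}{\sqrt n}\Big).
$$

By (3), every $\theta$ satisfies $Pf_\theta\le\hat Pf_\theta+F\le2\beta_1\beta_3\hat Pg_\theta+F$. Since $\beta_3\ge1$, the simultaneous bound follows. The comparison with (2) follows from (4) and $2\beta_2\le4\beta_2^2+1$. □
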